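# The Exact Number of Random Poll Directions Required by a Penalty-Interior Point Direct Search Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct search method LOG-DS of Brilli, Custódio, Liuzzi, and Silva reduces its penalty-barrier parameter $\rho$ when the step-size falls below both $\rho^\beta$ and the squared barrier slack. Its convergence theory requires positive spanning sets. This work determines when they can be replaced by $r$ independent uniform directions. The search step is skipped, gradients are locally Lipschitz, and the barrier constraints define a compact set. A run is said to fail if all its limit points satisfy the Mangasarian-Fromovitz constraint qualification and none is a KKT point. Let $\theta$ and $\phi$ be the step-size contraction and expansion factors, let $\nu\in(1,2]$ be the penalty exponent, and let $1<\beta\le2\nu$. Failure has probability zero on every instance if and only if
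$$2^{-r}\theta^{-s}+(1-2^{-r})\phi^{-s}\le1,\qquad s=\max\{1,1/(\beta-1)\}.$$
For $\theta=1/2$ and $\phi=2$, two directions suffice without constraints, whereas the implemented value $\beta=1+10^{-9}$ requires $10^9+1$. With fewer, the iterates almost surely stay away from the solution of a strongly convex problem in two variables, unless they start there. In contrast, one random direction and its negative suffice whenever $\beta>1$ and $\phi>1$.

## 1 Introduction

This work concerns the problem
$$\min\ f(x)\quad\text{s.t.}\quad g_\ell(x)\le0,\ \ \ell=1,\dots,m,\qquad h_j(x)=0,\ \ j=1,\dots,p,\tag{P}$$
where $x\in\mathbb R^n$, $n\ge2$, and the functions are smooth but only their values are available.

A derivative-free penalty method cannot use a gradient to decide that a subproblem has been solved, so it uses the step-size. This is done in the augmented Lagrangian pattern search of Lewis and Torczon [10], the sequential penalty method of Liuzzi, Lucidi, and Sciandrone [11], and the interior point method of Brilli, Liuzzi, and Lucidi [4]. In LOG-DS [3], the parameter $\rho$ is reduced after an unsuccessful poll if the new step-size is at most $\min\{\rho^\beta,(g^{\min})^2\}$. Here $g^{\min}$ is the smallest slack among the barrier constraints. The same test is used in MADS-PIP [2].

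For every $\beta>1$, the limit points of the iterates at which LOG-DS reduces $\rho$ are KKT points, provided they satisfy a constraint qualification [3, Theorem 3.5]. The implementation takes $\beta=1+10^{-9}$. The proof needs positive spanning sets, hence at least $n+1$ poll directions.

Without constraints, this requirement was removed by Gratton, Royer, Vicente, and Zhang [5]. With contraction factor $\theta$ and expansion factor $\phi>1$, polling $r$ independent uniform directions gives $\liminf_k\|\nabla f(x_k)\|=0$ almost surely if
$$r>\log_2\left(1-\frac{\log\theta}{\log\phi}\right).\tag{1}$$
Their approach was extended to bounds and linear constraints in [6]. Huang and Zhang [7] recently proved that (1) is also necessary, apart from the case of equality. To our knowledge, no corresponding threshold is known for penalty or barrier methods.

### 1.1 Our contribution

The exact threshold is established for LOG-DS without search step, under the smoothness and compactness conditions of Assumption 1. For $1<\beta\le2\nu$, failure has probability zero on every instance if and only if $\phi>1$ and
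$$r\ \ge\ \log_2\frac{\theta^{-s}-\phi^{-s}}{1-\phi^{-s}},\qquad s=\max\Big\{1,\frac1{\beta-1}\Big\}.\tag{2}$$
This threshold is strictly larger than the one in (1), and it is unbounded as $\beta\downarrow1$. Above it, the conclusion of [3, Theorem 3.5] holds almost surely. Below it, failure occurs on convex problems with linear and quadratic data. For $\beta\le2$ it occurs with probability one on an explicit instance.

The mechanism can be described informally. Near a nonstationary point of an equality constraint, useful steps have length of order $\rho$, so about $1/\rho$ iterations are needed to move away. A run of unlucky polls can shrink the step-size from $\rho$ to $\rho^\beta$, and the algorithm then takes the subproblem to be solved. The step-size recovers afterwards, but $\rho$ does not. For $\beta\le2$, condition (2) says that such a run has probability $O(\rho)$.

Several tools are borrowed. The comparison with a random walk through polls that contain no descent direction is from [7]. Rare deep excursions of adaptive step-sizes are studied in [8]. The moment condition is the Cramér–Lundberg condition of ruin theory [1], and the concave rescaling in Lemma 3.3 is the Kurdyka–Łojasiewicz device [9].

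Section 2 describes the algorithm. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 draws conclusions, and two appendices contain technical proofs.

### 1.2 Notation

Norms are Euclidean, and $\mathbb B(z,R)$ is the closed ball with center $z$ and radius $R$. The symbols $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on everything that precedes the draw of the $k$th poll set. The letters $c,C$ denote positive deterministic constants, independent of $k$, that may change between occurrences. Standard martingale results [12] are used, including Lévy's zero-one law: $\mathbb P_k(E)\to\mathbf 1_E$ almost surely, for every event $E$ determined by the run.

## 2 A penalty-interior point direct search with random polling

This section recalls the algorithm, specifies the random directions, and records some properties of all runs.

### 2.1 LOG-DS without search step

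An *instance* is a problem (P) together with a starting point $x_0$. Linear constraints are treated like all the others. Let $\mathcal G^{\rm int}=\{\ell\mid g_\ell(x_0)<0\}$, and let $\mathcal G^{\rm ext}$ contain the remaining indices. Define
$$\Omega=\{x\mid g_\ell(x)\le0,\ \ell\in\mathcal G^{\rm int}\},\qquad \Omega_<=\{x\mid g_\ell(x)<0,\ \ell\in\mathcal G^{\rm int}\}.$$
The merit function is $+\infty$ outside $\Omega_<$. On $\Omega_<$ it is
$$Z(x;\rho)=f(x)+\rho B(x)+\rho^{1-\nu}Q(x),$$
where
$$B=-\sum_{\ell\in\mathcal G^{\rm int}}\log(-g_\ell),\qquad Q=\sum_{\ell\in\mathcal G^{\rm ext}}\max\{g_\ell,0\}^\nu+\sum_{j=1}^p|h_j|^\nu .$$

> **Algorithm LOG-DS (poll only)**
>
> **Data.** $x_0$; $\alpha_0,\rho_0,\gamma>0$; $\nu\in(1,2]$; $\theta,\theta_\rho\in(0,1)$; $\phi\ge1$; $\beta>1$.
>
> **For** $k=0,1,2,\dots$
>
> **Poll step.** Draw a set $\mathcal D_k$ of unit vectors. A direction $d$ *succeeds* if $Z(x_k+\alpha_kd;\rho_k)\le Z(x_k;\rho_k)-\gamma\alpha_k^2$. If some $d\in\mathcal D_k$ succeeds, choose one and set $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\phi\alpha_k$. Otherwise the iteration is *unsuccessful*, $x_{k+1}=x_k$, and $\alpha_{k+1}=\theta\alpha_k$.
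>
> **Update step.** Let $g_k^{\min}=\min_{\ell\in\mathcal G^{\rm int}}|g_\ell(x_k)|$. If the iteration is unsuccessful and $\alpha_{k+1}\le\min\{\rho_k^\beta,(g_k^{\min})^2\}$, set $\rho_{k+1}=\theta_\rho\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

Iterations with $\rho_{k+1}<\rho_k$ are called *updates*, and their iterates form the *path-following subsequence*. A *stage* is a maximal block of iterations with the same $\rho_k$.

### 2.2 Poll directions

Two schemes from [5] are considered. In both, the draw is independent of the past.

- *Independent polling:* $\mathcal D_k$ consists of $r$ independent vectors, uniform on the unit sphere. Set $q=2^{-r}$.
- *Opposite polling:* $\mathcal D_k=\{d,-d\}$, with $d$ uniform on the unit sphere. Set $q=0$.

The choice among succeeding directions is arbitrary, so the results cover opportunistic and complete polling. The number $q$ is the probability that the poll set misses a given open half-space whose boundary contains the origin. Define
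$$M(t)=q\,\theta^{-t}+(1-q)\,\phi^{-t}.$$
Then $M(0)=1$, and $M$ is strictly convex if $\phi>1$. For independent polling, $M(s)\le1$ is equivalent to $\phi>1$ together with the inequality in (2).

### 2.3 Preliminary results

**Assumption 1.** The functions $f,g_\ell,h_j$ have locally Lipschitz gradients on $\mathbb R^n$, and $\Omega$ is compact.

Adding constants to $f$ and $B$ does not affect the algorithm, so both are taken to be nonnegative on $\Omega_<$. Part (b) of the next lemma is contained in [3, Theorem 2.7]. The argument is repeated to show that it does not depend on the directions.

**Lemma 2.1.** *Under Assumption 1, every run has the following properties.*

*(a) The sequence $\rho_k^{\nu-1}Z(x_k;\rho_k)$ is nonincreasing, and $\alpha_k\le\max\{\alpha_0,\phi\operatorname{diam}\Omega\}$.*

*(b) Every stage is finite. Hence $\rho_k\to0$.*

*Proof.* The function $\rho^{\nu-1}Z=\rho^{\nu-1}f+\rho^\nu B+Q$ is nondecreasing in $\rho$. Successful steps decrease it and join two points of $\Omega$. This gives (a).

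In an infinite stage, the squares of the successful step-sizes would be summable. Then $\alpha_k\to0$, and infinitely many iterations would be unsuccessful. Also $B(x_k)$ would be bounded, so $g_k^{\min}$ would be bounded away from zero. The update test would eventually hold, a contradiction. ∎

An instance is called *interior* if $p=0$ and $\mathcal G^{\rm ext}=\emptyset$. Define an exponent $s$ and a length scale $\sigma_k$ by
$$\begin{aligned}s&=1,&\sigma_k&=\min\{\rho_k^{1/2},g_k^{\min}\}&&\text{for interior instances},\\ s&=\max\{1,1/(\beta-1)\},&\sigma_k&=\min\{\rho_k,g_k^{\min}\}&&\text{otherwise},\end{aligned}$$
and let $w_k=\alpha_k/\sigma_k$. If $\rho_k\le1$, then $\sigma_k\le\rho_k^{1/2}$ and $\min\{\rho_k^\beta,(g_k^{\min})^2\}\le\sigma_k^{1+1/s}$. Consequently,
$$\theta w_k\le\sigma_k^{1/s}\quad\text{at every update with }\rho_k\le1.\tag{3}$$
Let $L$ bound the norms and Lipschitz constants of all gradients on a ball containing the points within distance one of $\Omega$. Then, for all $k$,
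$$\sigma_{k+1}\le\sigma_k+L\alpha_k=(1+Lw_k)\sigma_k.\tag{4}$$

## 3 Convergence analysis

This section proves that $M(s)\le1$ is sufficient. Assumption 1 is in force throughout. The constraint qualification is the extended one used in [3].

**Definition 3.1.** A point $x$, not necessarily feasible, satisfies the *MFCQ* if the $\nabla h_j(x)$ are linearly independent and some $d$ satisfies $\nabla h_j(x)^\top d=0$ for all $j$ and $\nabla g_\ell(x)^\top d<0$ whenever $g_\ell(x)\ge0$. A run *fails* if every limit point of $\{x_k\}$ satisfies the MFCQ and none is a KKT point of (P).

On $\Omega_<$ one has $\nabla Z=\nabla f+\sum_\ell\lambda_\ell\nabla g_\ell+\sum_j\mu_j\nabla h_j$, where
$$\lambda_\ell=\frac{\rho}{-g_\ell}\ \ (\ell\in\mathcal G^{\rm int}),\qquad\lambda_\ell=\nu\Big(\frac{\max\{g_\ell,0\}}\rho\Big)^{\nu-1}\ (\ell\in\mathcal G^{\rm ext}),\qquad\mu_j=\nu\operatorname{sign}(h_j)\Big|\frac{h_j}\rho\Big|^{\nu-1}.$$
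Let $N(x;\rho)=1+\|(\lambda,\mu)\|$. A set $K$ is called *steep* if there are $c,\bar\rho>0$ such that $\|\nabla Z(x;\rho)\|\ge cN(x;\rho)$ for all $x\in K\cap\Omega_<$ and $\rho\le\bar\rho$. Finite unions of steep sets are steep.

**Lemma 3.2.** *If $x\in\Omega$ satisfies the MFCQ and is not a KKT point, then $x$ has a steep neighborhood.*

*Proof.* Otherwise $\nabla Z/N\to0$ along a sequence of points tending to $x$ and parameters tending to zero. On a subsequence, $(1,\lambda,\mu)/N$ converges to a nonzero vector $(t,\bar\lambda,\bar\mu)$, with
$$t\nabla f(x)+\sum_\ell\bar\lambda_\ell\nabla g_\ell(x)+\sum_j\bar\mu_j\nabla h_j(x)=0.$$
Here $\bar\lambda\ge0$, and $\bar\lambda_\ell=0$ if $g_\ell(x)<0$. The MFCQ excludes $t=0$. Thus $N$ is bounded on the subsequence, which forces $x$ to be feasible. Division by $t$ shows that $x$ is a KKT point, a contradiction. ∎

Fix a steep Borel set $K$ and put $a=\nu-1$. Iteration $k$ is called *short* if
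$$x_k\in K,\qquad\rho_k\le\bar\rho,\qquad w_k\le\bar w.$$
The constants $\bar w,\bar\rho\in(0,1]$ will be taken sufficiently small, in this order.

**Lemma 3.3.** *(a) If $k$ is short, then $\mathbb P_k(k\text{ is unsuccessful})\le q+Cw_k^a$.*

*(b) There are numbers $\Psi_k\in[0,C]$, determined by $(x_k,\rho_k)$ and nonincreasing within each stage, with the following property. Call $k$ productive if it is successful and $\Psi_{k+1}\le\Psi_k-\alpha_k$. If $k$ is short, then $\mathbb P_k(k\text{ is productive})\ge c$.*

*Proof.* Take $L\bar w\le1/2$ and let $\|y-x_k\|\le\alpha_k$. For $\ell\in\mathcal G^{\rm int}$,
$$|g_\ell(y)-g_\ell(x_k)|\le Lw_k|g_\ell(x_k)|.$$
So $y\in\Omega_<$, and $\lambda_\ell$ changes by at most $2Lw_k\lambda_\ell$ between $x_k$ and $y$. If there are other multipliers, then $\alpha_k/\rho_k\le w_k$, and by Hölder continuity they change by at most $Cw_k^a$. The gradients of $f,g_\ell,h_j$ change by at most $L\alpha_k\le Lw_k$. Therefore
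$$\|\nabla Z(y;\rho_k)-\nabla Z(x_k;\rho_k)\|\le Cw_k^aN(x_k;\rho_k).$$
Write $\nabla Z_k=\nabla Z(x_k;\rho_k)$ and $e_k=-\nabla Z_k/\|\nabla Z_k\|$. By steepness, every unit vector $d$ satisfies
$$\left|\frac{Z(x_k;\rho_k)-Z(x_k+\alpha_kd;\rho_k)-\gamma\alpha_k^2}{\alpha_k\|\nabla Z_k\|}-e_k^\top d\right|\le C_1w_k^a.\tag{5}$$
Take $C_1\bar w^a\le1/4$. The iteration is unsuccessful only if $e_k^\top d<C_1w_k^a$ for all $d\in\mathcal D_k$. The density of $e_k^\top d$ is bounded on $[-1/4,1/4]$, so (a) follows for both schemes.

With probability at least $c$, all the independent directions have $e_k^\top d\ge1/2$, or, for opposite polling, $|e_k^\top d|\ge1/2$. By (5), the iteration is then successful and the accepted direction has $e_k^\top d\ge1/2$. Hence
$$Z(x_k;\rho_k)-Z(x_{k+1};\rho_k)\ge c\,\alpha_kN(x_k;\rho_k).\tag{6}$$

For $\rho\le1$, the multiplier formulas give $\rho^{1-\nu}Q\le C\rho N^{\nu/a}$ and $B\le C+m\log(1/\rho)+mN$. Thus $Z\le C_2(1+\rho N^{\nu/a})$ on $\Omega_<$. Consider the increasing concave function
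$$\psi_\rho(z)=\min\{z,2C_2\}+(\rho^az)^{1/\nu},\qquad z\ge0.$$
If $Z\le2C_2$, its left derivative at $Z$ is at least $1$. If $Z>2C_2$, then $Z\le2C_2\rho N^{\nu/a}$, and the derivative is $\nu^{-1}(\rho/Z)^{a/\nu}\ge c/N$. By concavity, (6) makes $\psi_{\rho_k}(Z(x_k;\rho_k))$ decrease by at least $c\alpha_k$. This quantity is bounded by Lemma 2.1(a), and a constant multiple of it serves as $\Psi_k$. ∎

In one stage, the productive step-sizes sum to at most $C$. So the short step-sizes of a stage have expected sum at most $C$. Since $\rho$ decreases geometrically from stage to stage,
$$\mathbb E\sum_{k\text{ short}}\alpha_k\rho_k^\epsilon<\infty\qquad\text{for every }\epsilon>0.\tag{7}$$

An *excursion* is a maximal block of consecutive short iterations. For a short $k$, let $T$ be the first later index that is not short. Let $S_k=\sum_{k\le i<T}\alpha_i$, and let $\mathcal U_k$ be the event that $[k,T)$ contains an update.

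**Lemma 3.4.** *Let $\phi>1$, $\kappa\ge s$, and $M(\kappa)\le1$. If $\bar w$ is small enough and $k$ is short, then $T<\infty$ almost surely, and*
$$\mathbb E_kS_k\le C\rho_k^{1/2},\qquad\mathbb P_k(\mathcal U_k)\le C\sigma_k^{\kappa/s}w_k^{-\kappa}.$$

*Proof.* Put $\kappa'=\kappa-a/2\in(0,\kappa)$. Strict convexity gives $M(\kappa')<1<M(-1)$. By Lemma 3.3(a), for small $\bar w$ and short $i$,
$$\mathbb E_i\alpha_{i+1}\ge(1+c)\alpha_i,\qquad\mathbb E_i\alpha_{i+1}^{-t}\le(M(t)+Cw_i^a)\alpha_i^{-t}\quad(t=\kappa,\kappa').\tag{8}$$
Since $\alpha_i\le\phi\rho_k^{1/2}$ for $k\le i\le T$, summing the first inequality gives $c\,\mathbb E_kS_k\le\phi\rho_k^{1/2}$. Also, $\alpha_i^{-\kappa'}$ stopped at $T$ is a nonnegative supermartingale, so it is almost surely bounded. Together with $S_k<\infty$, this forces $T<\infty$.

Now let $V_i=\sigma_i^{\kappa/s}(w_i^{-\kappa}+w_i^{-\kappa'})$. Each of its two terms has the form $\sigma_i^{\kappa/s+t}\alpha_i^{-t}$. By (4) and (8), for short $i$ and small $\bar w$,
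$$\mathbb E_iV_{i+1}-V_i\le\sigma_i^{\kappa/s}w_i^{-\kappa}\left[Cw_i^a-(1-M(\kappa'))w_i^{a/2}\right]\le0.$$
By (3), $V_i\ge\theta^\kappa$ at an update. Moreover $V_k\le2\sigma_k^{\kappa/s}w_k^{-\kappa}$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

**Theorem 3.5.** *Let Assumption 1 hold, let $\phi>1$, and let either polling scheme be used.*

*(i) If $M(s)<1$, then almost surely every limit point of the path-following subsequence that satisfies the MFCQ is a KKT point. For opposite polling this applies to every $\beta>1$.*

*(ii) If $M(s)\le1$, then the run fails with probability zero.*

*Proof.* Take $\kappa>s$ with $M(\kappa)\le1$ in case (i), and $\kappa=s$ in case (ii). Given a steep set $K$, fix $\bar w$ as above and take $\bar\rho^{1/(2s)}\le\theta\bar w$. By (3), every update with $x_k\in K$ and $\rho_k\le\bar\rho$ is short.

Call a short iteration an *entry* if $w_k\ge\theta/(L+1/\bar w)$. By (4), a short $k$ with $w_{k-1}>\bar w$ is an entry. At an entry $\sigma_k\le C\alpha_k$, so Lemma 3.4 gives
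$$\mathbb P_k(\mathcal U_k)\le C\alpha_k\rho_k^{(\kappa/s-1)/2}.\tag{9}$$

(i) Let $K=\mathbb B(z,2R)$ be steep. By (7), (9), and the Borel–Cantelli lemma, almost surely only finitely many excursions begin with an entry and contain an update.

By (7) and Lemma 3.4, $\sum_{k\text{ short}}\alpha_kS_k<\infty$ almost surely. An excursion whose step-sizes sum to $S$ contributes at least $S^2/2$ to this series. Hence only finitely many excursions have $S\ge R/2$.

If a sufficiently late excursion begins at an index $k$ that is not an entry, then $w_{k-1}\le\bar w$ and $\rho_{k-1}\le\bar\rho$. So $x_{k-1}\notin K$ and $\|x_k-x_{k-1}\|\le\rho_{k-1}^{1/2}<R/2$. Such an excursion cannot reach $\mathbb B(z,R)$ if $S<R/2$.

All excursions are finite. Thus, almost surely, only finitely many updates occur in $\mathbb B(z,R)$. Applying this to all steep balls with rational center and radius, and using Lemma 3.2, proves (i).

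(ii) If a run fails, its compact set of limit points is covered by the interiors of finitely many steep rational balls. It therefore suffices to show, for a fixed steep $K$ and a fixed $k_0$, that
$$E=\{\rho_{k_0}\le\bar\rho\ \text{ and }\ x_k\in K\text{ for all }k\ge k_0\}$$
has probability zero.

Let $k_1\ge k_0$ be an entry. Let $k_1<k_2<\cdots$ be the successive entries until the stage ends or the iterates leave $K$. For a constant $H>0$, put $X_i=\exp(-H\Psi_{k_i})$. After the last of these entries, continue the sequence with the value $1$ if the iterates leave $K$ first, and with $0$ if the stage ends first.

The value $0$ can follow $k_i$ only on $\mathcal U_{k_i}$. Indeed, if that excursion ends without an update and the iterates remain in $K$, the next short iteration is an entry, and no update can precede it. Outside $\mathcal U_{k_i}$ one has $X_{i+1}\ge X_i$, and $X_{i+1}\ge(1+H\alpha_{k_i})X_i$ if $k_i$ is productive. When $H\alpha_{k_i}\le1$, Lemma 3.3(b) and (9) give
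$$\mathbb E_{k_i}X_{i+1}\ge X_i\left(1+cH\alpha_{k_i}-2C\alpha_{k_i}\right).$$
Choose $H=2C/c$, and then $\bar\rho\le H^{-2}$. The sequence $X_i$ is a bounded submartingale that is eventually $0$ or $1$. Hence the iterates leave $K$ with conditional probability at least $X_1\ge c$.

So $\mathbb P_k(E)\le1-c$ at every entry $k\ge k_0$. On $E$ there are infinitely many updates and all excursions are finite, so there are infinitely many entries. Lévy's law gives $\mathbb P(E)=0$. ∎

## 4 Lower bounds

This section shows that the condition of Theorem 3.5 cannot be weakened when $\beta\le2\nu$. Independent polling is used throughout, with any $\phi\ge1$.

### 4.1 Three convex problems

Let $u,v$ denote the first two coordinates of $x$, and $d_u$ the first coordinate of a uniform unit vector. Choose $A\ge1$ such that
$$r\,\mathbb P(|d_u|\le2/A)\le\frac{1-\theta}{2\phi},$$
and set
$$\pi_*=\mathbb P\Big(\frac1{4A}\le d_u\le\frac1{2A}\Big)^r,\qquad b=\frac{\pi_*}{8A\phi},\qquad\delta=\frac{b(1-\theta)}{16}.$$
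Note that $4\delta\le1/(4A)$. Consider
$$\min\ \|x\|^2\quad\text{s.t.}\quad\|x\|^2-1\le0,\quad u=0,\tag{P1}$$
$$\min\ u+\tfrac\delta2v\quad\text{s.t.}\quad\|x\|^2-1\le0,\quad-u\le0,\tag{P2}$$
$$\min\ 0\quad\text{s.t.}\quad\|x\|^2-1\le0,\quad-u\le0,\quad u+\tfrac\delta2\big(v+\tfrac12\big)=0.\tag{P3}$$
Each problem has a feasible point at which the inequalities are strict. Starting points will satisfy the inequalities strictly, so Assumption 1 holds. Associate an exponent $s_*$ with each problem:

- for (P1), with any $\beta>1$, let $s_*=1/(\beta-1)$;
- for (P2), assume $\beta\le2$ and let $s_*=1$;
- for (P3), assume $\beta\le2\nu$ and let $s_*=1$.

The three merit functions are convex. Call an iteration *blind* if $\nabla Z(x_k;\rho_k)^\top d\ge0$ for all $d\in\mathcal D_k$, where a vanishing gradient is replaced by a fixed nonzero vector. A blind iteration is unsuccessful. Its conditional probability is exactly $q$, so the indicators of blindness are independent.

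The problems share a local form. For $x\in\mathbb B(0,2R)$ and $\rho\le1$,
$$Z(x;\rho)=\Gamma\left[\tau\chi(u/\tau)+F_\rho(x)\right],\qquad\|\nabla F_\rho(x)\|+\gamma R/\Gamma\le\delta,\tag{10}$$
with the following data. The function $z-\log z$ is understood to be $+\infty$ for $z\le0$.

| Problem | $\chi(z)$ | $\Gamma$ | $\tau$ | $\hat\rho$ |
|---|---|---|---|---|
| (P1) | $\lvert z\rvert^\nu$ | $(10+\gamma)R/\delta$ | $\Gamma^{1/(\nu-1)}\rho$ | $\rho$ |
| (P2) | $z-\log z$ | $1$ | $\rho$ | $\rho$ |
| (P3) | $z-\log z$ | $\nu(\delta/4)^{\nu-1}\rho^{1-\nu}$ | $\rho/\Gamma$ | $\rho^\nu$ |

For (P1), any $R\in(0,1/4]$ is allowed, since the gradient of $\|x\|^2-\rho\log(1-\|x\|^2)$ has norm at most $5\|x\|$ on $\mathbb B(0,1/2)$. The constants below do not depend on this $R$.

For (P2) and (P3), $\nabla F_\rho(x)\to(0,\delta/2,0,\dots,0)$ as $x\to0$, uniformly in $\rho\le1$. Fix $R\le1/4$ so small that (10) holds and the equality in (P3) is violated throughout $\mathbb B(0,2R)$.

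In all cases $\tau\le CR\hat\rho$. For (P2) and (P3), also $\tau\ge c\hat\rho$.

### 4.2 A bound on the distance travelled

**Proposition 4.1.** *Consider one of the three problems and suppose that $M(s_*)>1$. There is $\eta\in(0,1/2)$ with the following property. If*
$$\|x_k\|\le R/2,\qquad|u_k|+\alpha_k\le\eta R,\qquad\rho_k\le\eta,$$
*and, for (P2) and (P3), $u_k\ge4\tau_k$, then*
$$\mathbb P_k\Big(\sum_{i\ge k}\alpha_i\le R/4\Big)\ge\frac12.$$

*Proof.* Let $T$ be the first $i\ge k$ with $\|x_i\|>R$ or $\alpha_i>R$. Before $T$, all trial points lie in $\mathbb B(0,2R)$.

*The width of the valley.* For fixed $\tau$, define the interval
$$I(u)=\big\{z\mid\tau\chi(z/\tau)\le\tau\max\{\chi(u/\tau),2\}\big\},$$
and let $G(u)$ be its length. For both choices of $\chi$, the interval $\{\chi\le2\}$ has length at most $4$, and $|\chi'|\ge1/2$ where $\chi\ge2$. Hence $G$ is a nondecreasing $4$-Lipschitz function of the level $\tau\max\{\chi(u/\tau),2\}$. By (10), a trial step of length $\alpha$ that takes $u$ to $u'$ satisfies
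$$\text{success}\ \Rightarrow\ G(u')\le G(u)+4\delta\alpha,\qquad G(u')\le G(u)-4\delta\alpha\ \Rightarrow\ \text{success}.\tag{11}$$

An update replaces $\tau$ by some $\tau'<\tau$ and increases $G$ by at most $\tau$. For (P1), this is clear from $G=2\max\{|u|,2^{1/\nu}\tau\}$. Otherwise, write $I(u)=[z_-,z_+]$, with $0<z_-<\tau<z_+$. Every $z>z_+$ satisfies $\chi(z/\tau')>2$ and
$$z-u>\tau\log(z/u)>\tau'\log(z/u).$$
So the new interval lies in $(0,z_+]$, as required.

*The drift.* Let $G_i$ be the width at iteration $i$, and let $U_i=G_i+b\alpha_i$. Leaving aside the effect of updates, three cases arise for $k\le i<T$.

1. Suppose that $\alpha_i>AG_i$. After a success, $u_i$ and $u_{i+1}$ lie in a common interval of length at most $G_i+4\delta\alpha_i$, by (11). So success requires $|d_u|\le2/A$. The choice of $A$ gives $\mathbb E_i\alpha_{i+1}\le(1+\theta)\alpha_i/2$. The expected change of $U$ is at most $4\delta\alpha_i-b(1-\theta)\alpha_i/2=-4\delta\alpha_i$.

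2. Suppose that $\alpha_i\le AG_i$ and $G_i\ge8\tau_i$. Then $u_i$ is an endpoint of $I(u_i)$. With probability $\pi_*$, every trial step moves $u_i$ inward by an amount between $\alpha_i/(4A)$ and $\alpha_i/(2A)\le G_i/2$. The new interval is contained in the old one. It either has the new point as an endpoint, or has length at most $4\tau_i\le G_i/2$. In both cases the width decreases by at least $\alpha_i/(4A)$, and the step succeeds by (11). The expected change of $U$ is at most $(4\delta-\pi_*/(4A)+b\phi)\alpha_i\le-4\delta\alpha_i$.

3. Suppose that $\alpha_i\le AG_i$ and $G_i<8\tau_i$. Call $i$ a *bottom* iteration. Here $\alpha_i\le8A\tau_i$, and $U$ increases by at most $C\tau_i$.

Including updates, it follows that
$$\mathbb E_i[U_{i+1}-U_i]\le-4\delta\alpha_i+C\tau_i\mathbf 1\{i\text{ is bottom}\}+\tau_i\,\mathbb P_i(i\text{ is an update}).\tag{12}$$

*The number of bottom iterations.* Let $i\in[k,T)$ be a bottom iteration, and put $\omega=e^{-9}/(16A)$. For (P2) and (P3), $I(u_i)$ contains $\tau_i$ but not $9\tau_i$. Thus $\chi(u_i/\tau_i)<9$ and $u_i\ge e^{-9}\tau_i$. All points within distance $\omega\alpha_i$ of $x_i$ then have $u\ge e^{-9}\tau_i/2$. In all three problems, such points also have $1-\|x\|^2\ge3/4$.

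By the restrictions on $\beta$, the right-hand side of the update test is at least $c\hat\rho_i^{\,1+1/s_*}$ at these points. On the other hand, $\alpha_i\le C\hat\rho_i$. Choose $t\in(0,s_*)$ with $M(t)>1$, and apply Lemma A.1 with $\zeta=c\hat\rho_i^{\,1/s_*}$ for a small $c$. With conditional probability at least $c\hat\rho_i^{\,t/s_*}$, the stage ends within $J=\lceil C\log(2/\rho_i)\rceil$ iterations.

In a given stage, select bottom iterations in $[k,T)$ greedily, at least $J$ apart. Their number is dominated by a geometric random variable, and each accounts for at most $J$ bottom iterations. A stage with parameter $\rho$ therefore has at most $C\hat\rho^{-t/s_*}\log(2/\rho)$ bottom iterations in $[k,T)$, in expectation.

*Conclusion.* Sum (12), use $\tau\le CR\hat\rho$, and recall that each stage has one update. With $\epsilon=(1-t/s_*)/2$,
$$4\delta\,\mathbb E_k\sum_{k\le i<T}\alpha_i\le U_k+CR\rho_k^\epsilon\le CR\eta^\epsilon.$$
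The last step uses $G_k\le2|u_k|+4\tau_k$. For (P2) and (P3), this holds because $u_k\ge4\tau_k$ makes $u_k$ the right endpoint of $I(u_k)$.

For small $\eta$, Markov's inequality gives $\sum_{k\le i<T}\alpha_i\le R/(4\phi)$ with probability at least $1/2$. On this event a finite $T$ would satisfy $\|x_T\|\le3R/4$ and $\alpha_T\le R/4$, which is impossible. Hence $T=\infty$ there. ∎

### 4.3 The exact threshold

**Theorem 4.2.** *Consider (P1), or (P2) with $\beta\le2$, or (P3) with $\beta\le2\nu$. If $M(s_*)>1$, there is a starting point from which, with positive probability, the iterates converge to a point that satisfies the MFCQ and is not a KKT point. For (P3), this point is infeasible.*

*Proof.* For (P1), take $R=1/4$ and $x_0=(0,R/2,0,\dots,0)$. For the other problems, take $x_0=(\eta R/2,0,\dots,0)$. The first $k$ iterations are all blind with probability $q^k>0$. On this event $x_k=x_0$, while $\alpha_k$ and $\rho_k$ take deterministic values that tend to zero with $k$. For large $k$, Proposition 4.1 applies. So, with positive probability, the iterates converge to a point of $\mathbb B(x_0,R/4)$.

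For (P1), the MFCQ holds on this ball, and the ball excludes the origin, which is the only KKT point. For (P2), only $-u\le0$ can be active there. The MFCQ holds, and $\partial f/\partial v\ne0$ rules out the KKT conditions. For (P3), the ball is infeasible, and the direction $(\delta/2,-1,0,\dots,0)$ verifies the MFCQ. ∎

**Corollary 4.3.** *Fix $n\ge2$ and the algorithmic parameters, use independent polling, and consider the instances that satisfy Assumption 1.*

*(i) If $1<\beta\le2\nu$, failure has probability zero on all instances if and only if $\phi>1$ and (2) holds.*

*(ii) If $1<\beta\le2$, failure has probability zero on all interior instances if and only if $M(1)\le1$.*

*Proof.* Sufficiency follows from Theorem 3.5(ii). For interior instances in (i), note that $M(s)\le1$ and $s\ge1$ imply $M(1)\le1$, by convexity. Necessity in (i) follows from Theorem 4.2, using (P1) if $\beta\le2$ and (P3) otherwise. Necessity in (ii) follows from (P2). ∎

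For $\theta=1/2$ and $\phi=2$, condition (2) becomes $2^r\ge2^s+1$. With $\nu=2$, this gives the following values.

| $\beta$ | $[2,4]$ | $1.5$ | $1.1$ | $1+10^{-9}$ |
|---|---|---|---|---|
| Smallest admissible $r$ | $2$ | $3$ | $11$ | $10^9+1$ |

For (P1), missing the solution requires neither a special starting point nor an unlikely event.

**Theorem 4.4.** *Let $\beta>1$, use independent polling, and suppose that $M(1/(\beta-1))>1$. For (P1) and every starting point with $0<\|x_0\|<1$,*
$$\mathbb P\Big(\inf_k\|x_k\|>0\Big)=1.$$
*If in addition $\rho_0^{\nu-1}Z(x_0;\rho_0)<1$, the run fails almost surely.*

The proof is given in Appendix B.

## 5 Conclusions

With positive spanning sets, every $\beta>1$ gives LOG-DS the same guarantee. With independent random directions and no search step, $\beta$ determines how many directions are needed. For $1<\beta\le2\nu$, the exact number is given by (2). The growth of this number as $\beta\downarrow1$ comes from the exterior penalty. The requirement $s\ge1$ comes from the squared slack in the update test. Polling a random direction together with its negative avoids both restrictions, provided $\phi>1$.

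The results are asymptotic. For large $r$, blind iterations are very rare, and no claim is made about runs of practical length. Two cases remain open. For $\beta>2\nu$, condition (2) is sufficient but has not been shown to be necessary. When equality holds in (2), only part (ii) of Theorem 3.5 has been proved.

## Appendix A. Runs of unlucky polls

**Lemma A.1.** *Consider independent polling on (P1), (P2), or (P3). Let $t,\omega>0$ and $M(t)>1$. There are $c,C>0$ such that the following holds for all $k$ and $\zeta\in(0,1]$. With $\mathbb P_k$-probability at least $c\zeta^t$, some unsuccessful iteration $i\in[k,k+C\log(2/\zeta))$ satisfies*
$$\alpha_i\le\zeta\alpha_k,\qquad\|x_i-x_k\|\le\omega\alpha_k.$$

*Proof.* Choose $n_0$ with $M(t)^{n_0}>n_0+1$, and expand
$$M(t)^{n_0}=\sum_{j=0}^{n_0}\pi_j\vartheta_j^{-t},\qquad\pi_j=\binom{n_0}jq^j(1-q)^{n_0-j},\qquad\vartheta_j=\theta^j\phi^{n_0-j}.$$
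Some term exceeds one. For that $j$, put $\vartheta=\vartheta_j$. Then $\pi_j>\vartheta^t$, and so $\vartheta<1$. A block of $n_0$ iterations with exactly $j$ blind ones has probability $\pi_j$, and it multiplies the step-size by at most $\vartheta$.

Require $n_1$ blind iterations, then $\lceil\log\zeta/\log\vartheta\rceil$ such blocks, and then one more blind iteration $i$. This has probability at least $q^{n_1+1}(\vartheta\zeta)^t$, and it gives $\alpha_i\le\zeta\alpha_k$. The distance travelled is at most $\theta^{n_1}n_0\phi^{n_0}\alpha_k/(1-\vartheta)$. This is at most $\omega\alpha_k$ for a large constant $n_1$. ∎

## Appendix B. Proof of Theorem 4.4

Let $E=\{\inf_k\|x_k\|=0\}$, and let $\eta$ be given by Proposition 4.1. Trial points have no atoms, so almost surely $x_k\ne0$ for all $k$. By Lévy's law, $\mathbb P_k(E)\to1$ almost surely on $E$. Put $y_k=\alpha_k/\|x_k\|$.

**Step 1: almost surely on $E$, $x_k\to0$.** Fix a rational $R\in(0,1/4]$. On $E$, infinitely many $k$ have $\|x_k\|\le\eta R/2$ and $\rho_k\le\eta$. Step-sizes are bounded, so a bounded number of blind iterations then makes Proposition 4.1 applicable. At these $k$, the probability $\mathbb P_k(\limsup_i\|x_i\|\le R)$ is bounded away from zero. By Lévy's law, this event occurs almost surely on $E$.

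**Step 2: almost surely on $E$, $y_k\to0$ and eventually $|u_k|\ge\eta\|x_k\|/2$.** Call $k$ *safe* if
$$\rho_k\le\eta,\qquad\|x_k\|\le1/8,\qquad|u_k|+\alpha_k\le\eta\|x_k\|.$$
Proposition 4.1, with $R=2\|x_k\|$, gives $\mathbb P_k(E)\le1/2$ at a safe $k$.

Fix $\zeta\in(0,1)$. Constants in this step may depend on $\zeta$. Suppose that $y_k\in[\zeta,1/\zeta]$, and that $S=\|x_k\|$ and $\rho_k$ are sufficiently small. Put $\Delta=\eta\zeta S/4$. As long as $|u_i|>\Delta$, impose two requirements on every trial step:

- it reduces $|u_i|$ by an amount in $[\Delta/2,\Delta]$, without changing the sign of $u_i$;
- its projection onto $\{u=0\}$ has nonnegative inner product with that of $x_i$.

At most $8/(\eta\zeta)$ such steps can be taken. Along them, step-sizes stay in $[\zeta S,CS]$ and trial points have norm at most $CS$. So the requirements have probability at least $c$ at each iteration.

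Each such trial step lowers the penalty term by at least $\rho_k^{1-\nu}(\Delta/2)^\nu$. The change in the rest of $Z$, plus $\gamma\alpha_i^2$, is at most $CS^2\le CS^\nu$. For small $\rho_k$, all these steps therefore succeed.

They have $|d_u|\le1/2$, so at the end $\|x\|\ge\zeta S/2$ and $|u|\le\Delta\le\eta\|x\|/2$. This also holds if no step was needed. A bounded number of blind iterations now produces a safe index. Hence $\mathbb P_k(E)\le1-c$.

It follows that, almost surely on $E$, only finitely many indices are safe, and $y_k$ visits each compact subset of $(0,\infty)$ finitely often. If $y_k\ge2$, an unsuccessful iteration multiplies $y_k$ by $\theta$, and a successful one gives $y_{k+1}\in[2\phi/3,2\phi]$. Every visit to $[2,\infty)$ is thus followed by a visit to $[\min\{2\theta,2/3\},2\phi]$. Therefore $y_k\to0$. Since late indices are not safe, eventually $|u_k|\ge\eta\|x_k\|/2$.

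**Step 3: $\mathbb P(E)=0$.** Let $D=q\log\theta+(1-q)\log\phi$.

Suppose first that $D<0$. Blind iterations multiply the step-size by $\theta$, and the others by at most $\phi$. By the strong law of large numbers, there is $C$ such that $\mathbb P_k(\sum_{i\ge k}\alpha_i\le C\alpha_k)\ge1/2$ for all $k$. So $\mathbb P_k(E)\le1/2$ whenever $y_k\le1/(2C)$. Step 2 then gives $\mathbb P(E)=0$.

Suppose now that $D\ge0$. For a small $\bar y\le\eta/4$, consider the states with
$$\rho_k\le1,\qquad\|x_k\|\le1/4,\qquad|u_k|\ge\eta\|x_k\|/2,\qquad y_k\le\bar y.\tag{13}$$
There $\alpha_k\le|u_k|/2$ and $\|\nabla Z(x_k;\rho_k)\|\ge\rho_k^{1-\nu}|u_k|^{\nu-1}$. On $\mathbb B(x_k,\alpha_k)$ one has $\|\nabla^2Z\|+\gamma\le C\rho_k^{1-\nu}|u_k|^{\nu-2}$. So a direction succeeds whenever its cosine with $-\nabla Z(x_k;\rho_k)$ is at least $Cy_k$. The iteration is therefore unsuccessful with probability at most $q+Cy_k$. Since $\|x_{k+1}\|\le(1+y_k)\|x_k\|$,
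$$\mathbb E_k\log y_{k+1}\ge\log y_k-Cy_k,\qquad\mathbb E_k\sqrt{y_{k+1}}\ge\big(M(-1/2)-Cy_k\big)\sqrt{y_k}.$$
Jensen's inequality gives $M(-1/2)>e^{D/2}\ge1$. For small $\bar y$, the process $\log y_k+\sqrt{y_k}$, started at any fixed index and stopped when (13) is violated, is thus a submartingale bounded above. It converges almost surely to a finite limit. By Steps 1 and 2, on $E$ condition (13) eventually holds and this process tends to $-\infty$. Hence $\mathbb P(E)=0$.

Finally, suppose that $\rho_0^{\nu-1}Z(x_0;\rho_0)<1$. Lemma 2.1(a) gives $\sup_k|u_k|<1$. The MFCQ holds at every point of the unit ball except $(\pm1,0,\dots,0)$, and the origin is the only KKT point. So the run fails almost surely. ∎
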